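# Additive Dependence on the Number of Layers in Multilayer Correlation Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilayer Correlation Clustering asks for one clustering of $n$ elements that minimizes the $\ell_p$-norm of its disagreements with $L$ weighted layers. Miyauchi, Adriaens, Bonchi, and Tatti gave an $O(L\log n)$-approximation and asked how far the factor $L$ can be reduced. We show that the dependence on $L$ can be made additive. For every fixed $p$, we first give a deterministic polynomial-time $O(L^{1-1/p}+\log n)$-approximation algorithm. It rounds the same relaxation in the same time, and its ratio matches the integrality gap whenever $L<n$. We then use a stronger relaxation to obtain a randomized quasi-polynomial-time algorithm with ratio $O(\log n)+(\log L)^{O(1)}$ for every $p$. In quasi-polynomial time, the single-layer ratio $O(\log n)$ is therefore attainable for up to $2^{(\log n)^{c}}$ layers, where $c>0$ is an absolute constant.

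## 1 INTRODUCTION

Many clustering tasks start from pairwise evidence that two objects do or do not belong together. *Correlation Clustering* (Bansal et al., 2004) records this evidence as weighted '$+$' and '$-$' labels on the pairs of an $n$-element set. A clustering pays for each '$+$' pair that it separates and each '$-$' pair that it joins. For general weights, the total payment can be minimized within a factor of $O(\log n)$, and the problem is equivalent to Minimum Multicut (Charikar et al., 2005; Demaine et al., 2006).

Miyauchi et al. (2026) introduced *Multilayer Correlation Clustering*, in which $L$ such inputs share one ground set and the $L$ payments are combined by an $\ell_p$-norm. Their main theorem is an $O(L\log n)$-approximation. They left two questions open: how much of the factor $L$ is needed, and what is the integrality gap of their relaxation?

### 1.1 Our Contribution

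We show that the losses due to $L$ and to $n$ need not multiply.

We first round the relaxation of Miyauchi et al. within a factor of $O(L^{1-1/p}+\log n)$ for every fixed $p$ (Theorem 1). This determines its integrality gap up to a constant factor for all $L<n$ (Corollary 1). The algorithm is a region growing procedure that remembers which layers have been overcharged and protects them in later iterations.

We then go below this gap, reaching the ratio $O(\log n+\log^{80}L)$ in quasi-polynomial time (Theorem 2). The constant in front of $\log n$ depends on neither $L$ nor $p$. We have not optimized the exponent $80$. The following table compares the results for $p=\infty$.

| Algorithm | Ratio | Time | Ratio is $O(\log n)$ for |
|---|---|---|---|
| Miyauchi et al. (2026) | $O(L\log n)$ | polynomial | $L=O(1)$ |
| Theorem 1 | $O(L+\log n)$ | polynomial | $L=O(\log n)$ |
| Theorem 2 | $O(\log n+\log^{80}L)$ | quasi-polynomial | $L\le 2^{(\log n)^{1/80}}$ |

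The main text describes the algorithms and outlines their analyses. The Appendix contains the full proofs.

## 2 RELATED WORK

**Several weight functions.** To our knowledge, no improvement of the ratio of Miyauchi et al. (2026) has been published. Adriaens (2026) observes that it also follows from the random partition of Călinescu et al. (2005). Summing the layers and comparing norms gives $O(L^{1-1/p}\log n)$, which is again a product. The low-diameter decomposition of Blelloch et al. (2011) for several edge classes also has a multiplicative loss.

**Robust cuts and paths.** Min-max $s$–$t$ cut with $L$ scenarios is the special case with $p=\infty$ and one very heavy '$-$' pair. Kasperski and Zieliński (2009) showed that it has no $\log^{1-\epsilon}L$-approximation unless NP has quasi-polynomial-time algorithms. For shortest paths with vector costs, Li et al. (2024) and Makarychev et al. (2024) obtained polylogarithmic ratios in quasi-polynomial time. From this work we take the idea of imposing the budgets at every node of a recursion tree and proving concentration level by level.

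**Techniques that we use.** Our first algorithm builds on region growing (Garg et al., 1996). Growth rates that depend on the volume go back to Seymour (1995). Our bookkeeping across layers is an approachability argument (Blackwell, 1956) with a polynomial potential (Cesa-Bianchi and Lugosi, 2003).

Our second algorithm uses a lift in the style of Sherali and Adams (1990). It removes correlations by conditioning (Barak et al., 2011; Raghavendra and Tan, 2012), a method that Cohen-Addad et al. (2022) brought to Correlation Clustering. Its geometric tools are exponential shifts (Miller et al., 2013), the Lipschitz extension formula of McShane (1934), diagonally shifted grids (Chan, 1998), and the random zero sets of Arora et al. (2008). The last of these rests on Arora et al. (2009), Lee (2005), and Chawla et al. (2008).

## 3 PROBLEM FORMULATION

Let $V$ be a set of $n\ge2$ elements, and let $E$ be the set of its unordered pairs, which we also call edges. Each layer $\ell\in[L]$ has weights $w_\ell^+,w_\ell^-\colon E\to\mathbb R_{\ge0}$. For a clustering (partition) $\mathcal C$ of $V$, let $\partial\mathcal C$ be the set of pairs that it separates. The vector $\mathbf{Disagree}(\mathcal C)$ has coordinates
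$$\mathsf{Disagree}_\ell(\mathcal C)=\sum_{e\in\partial\mathcal C}w^+_\ell(e)+\sum_{e\notin\partial\mathcal C}w^-_\ell(e).$$

**Problem 1 (Multilayer Correlation Clustering).** *For a fixed $p\in[1,\infty]$, minimize $\|\mathbf{Disagree}(\mathcal C)\|_p$ over all clusterings $\mathcal C$ of $V$.*

We denote the optimal value by $\mathrm{OPT}$. Put $\mathbf w(e)=(w_\ell^+(e))_{\ell\in[L]}$ and $w(e)=\|\mathbf w(e)\|_1$, and extend both additively to sets of edges. Inequalities between vectors are coordinatewise.

For a pseudometric $d$ on $V$ with values in $[0,1]$, let $\mathbf{cost}(d)$ have coordinates
$$\mathrm{cost}_\ell(d)=\sum_{e\in E}\big(w^+_\ell(e)d(e)+w^-_\ell(e)(1-d(e))\big).$$
The *metric relaxation* minimizes $\|\mathbf{cost}(d)\|_p$. Miyauchi et al. call it (CV) for $p<\infty$ and (LP) for $p=\infty$. If every cluster of $\mathcal C$ has diameter at most $1/2$, then every pair inside a cluster has $1-d(e)\ge1/2$. Hence
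$$\mathbf{Disagree}(\mathcal C)\le\mathbf w(\partial\mathcal C)+2\,\mathbf{cost}(d).\tag{1}$$

Following Miyauchi et al., we work with real arithmetic and treat convex programs as exactly solvable in time polynomial in their size.

## 4 POLYNOMIAL-TIME ALGORITHM FOR PROBLEM 1

This section rounds the metric relaxation with an additive dependence on $L$.

### 4.1 The Proposed Algorithm

The algorithm receives a pseudometric $d$ and a parameter $q\in(1,2]$. Let $\mathbf F=\sum_e\mathbf w(e)d(e)$. If $\mathbf F=\mathbf 0$, it returns the classes of elements at distance zero. Otherwise we scale the weights so that $\|\mathbf F\|_1=1$. Put $a=1-1/q$ and
$$\lambda(x)=25\min\{\ln(4n),\,x^{-a}/a\}\qquad(x>0).$$
The function $\lambda(x)$ is nonincreasing, and $x\lambda(x)$ is increasing.

Given a set $U\subseteq V$ and a pivot $i\in U$, let $B(r)=\{j\in U:d(i,j)<r\}$. Let $\mathbf{cut}(r)$ be the sum of $\mathbf w(e)$ over the edges between $B(r)$ and $U\setminus B(r)$. Given also a price vector $\boldsymbol\gamma\ge\mathbf 0$, define
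$$\mathbf{vol}(r)=\frac{\mathbf F}{n}+\int_0^r\mathbf{cut}(x)\,dx,\qquad A(r)=\|\mathbf{vol}(r)\|_1,\qquad G(r)=A(r)+\langle\boldsymbol\gamma,\mathbf{vol}(r)\rangle.$$
A radius $r\in(0,1/4]$ is *good* if
$$\|\mathbf{cut}(r)\|_1\le\lambda(A(r))A(r)\quad\text{and}\quad\langle\boldsymbol\gamma,\mathbf{cut}(r)\rangle\le\lambda(G(r))G(r).\tag{2}$$

> **Algorithm 1.** Set $U\leftarrow V$ and $\mathbf b\leftarrow\mathbf 0\in\mathbb R^L$. Repeat the following until $U=\emptyset$.
>
> 1. If $\mathbf b=\mathbf 0$, set $\boldsymbol\gamma=\mathbf 0$. Otherwise set $\gamma_\ell=b_\ell^{q-1}/\sum_k b_k^{q-1}F_k$.
> 2. Take any pivot in $U$ and a good radius $r$.
> 3. Set $\mathbf y=\mathbf{cut}(r)-\lambda(A(r))\big(\mathbf{vol}(r)+A(r)\mathbf F\big)$ and $\mathbf b\leftarrow\max\{\mathbf b+\mathbf y,\mathbf 0\}$.
> 4. Output $B(r)$ as a cluster and remove it from $U$.

### 4.2 Analysis of Algorithm 1

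The vector $\mathbf b$ records how far each layer has exceeded its allowance. There are only two conditions in (2), so a good radius exists at a rate $\lambda$ independent of $L$. The second condition prevents $\|\mathbf b\|_q$ from growing to first order. The first condition bounds the remaining terms, because $\lambda$ is small for balls of large volume.

**Lemma 1.** *Algorithm 1 runs in $O(Ln^3)$ time. Its output $\mathcal C$ has clusters of diameter at most $1/2$ and satisfies*
$$\mathbf w(\partial\mathcal C)\le100\ln(4n)\,\mathbf F+\mathbf b\qquad\text{for some }\mathbf b\text{ with}\qquad\|\mathbf b\|_q\le\frac{150q}{q-1}\|\mathbf F\|_1.$$

**Theorem 1.** *Let $d$ be feasible for the metric relaxation. Each of the following can be computed deterministically in $O(Ln^3)$ time:*

*(i) for any fixed $p\in[1,\infty]$, a clustering with $\|\mathbf{Disagree}(\mathcal C)\|_p\le O(L^{1-1/p}+\log n)\,\|\mathbf{cost}(d)\|_p$;*

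*(ii) a clustering with $\mathsf{Disagree}_\ell(\mathcal C)\le O(L+\log n)\,\mathrm{cost}_\ell(d)$ for all $\ell\in[L]$ simultaneously.*

*In particular, Problem 1 has a polynomial-time $O(L^{1-1/p}+\log n)$-approximation algorithm.*

For $p>1$, the constant in front of $L^{1-1/p}$ is $O(p/(p-1))$. All other constants are absolute. A path whose edges lie in different layers shows that the dependence on $L$ is optimal for this relaxation.

**Corollary 1.** *For every fixed $p\in[1,\infty]$ and all $L<n$, the integrality gap of the metric relaxation is $\Theta(L^{1-1/p}+\log n)$.*

## 5 ALGORITHM BEYOND THE INTEGRALITY GAP

In this section we use the parameters
$$\Lambda=\log_2\big(2L\log_2(2n)\big),\qquad h=\lceil C_0\Lambda^2\rceil,\qquad \Delta=h^{-3},\qquad r=h^{-4}.$$
The absolute constant $C_0$ is large enough for all estimates below. In particular, $2^h$ exceeds each of the fixed polynomials in $L$, $h$, and $\log n$ that occur.

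The algorithm first deletes edges at cost $h^{O(1)}\sqrt{\log n}$, so that every remaining component has small diameter or negligible volume. It then partitions the components of the second kind independently. Only this last stage loses a factor of $\log n$, and its cost is concentrated around its mean.

### 5.1 The Relaxation

Theorem 1 estimates $\mathrm{OPT}$ within a factor of $O(L+\log n)$ and solves the case $\mathrm{OPT}=0$. By trying $O(\log(nL))$ scalings of the weights and keeping the best output, we may assume that $1/2\le\mathrm{OPT}\le1$.

Introduce Boolean variables $X_e$, where $X_e=1$ means that $e$ is separated, and put $X_{uu}=0$. A *conjunction* is a product of literals $X_e$ and $1-X_e$. Let $D=(\log(2nL))^{O(1)}$ be the degree bound fixed in Appendix B.4. The index $j$ ranges over $0,\dots,\lceil\log_2L\rceil$. Put $k_j=\min\{L,2^{(j+1)p}\}$, so that $2^{-j}k_j^{1/p}\le2$.

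The unknowns are linear functionals $\tilde{\mathbb E}$ and $\tilde{\mathbb E}_{\ell j}$ on the polynomial functions on $\{0,1\}^E$ of degree at most $D+1$. In (R2) and (R3), $\sigma$ ranges over the conjunctions of at most $D$ literals.

- **(R1)** $\tilde{\mathbb E}[1]=1$, and $\tilde{\mathbb E}=\sum_j\tilde{\mathbb E}_{\ell j}$ for every $\ell$. Each $\tilde{\mathbb E}_{\ell j}$ is nonnegative on conjunctions of at most $D+1$ literals.
- **(R2)** $d_\sigma(e):=\tilde{\mathbb E}[\sigma X_e]$ is a pseudometric of negative type, that is, a pseudometric whose square root embeds isometrically in Euclidean space.
- **(R3)** $\sum_ew_\ell^+(e)\tilde{\mathbb E}_{\ell j}[\sigma X_e]\le2^{-j}\tilde{\mathbb E}[\sigma]$ for all $\ell,j$.
- **(R4)** $\|\mathbf{cost}(d_1)\|_p\le1$, and $\sum_\ell\sum_ew_\ell^+(e)\tilde{\mathbb E}_{\ell j}[X_e]\le2^{-j}k_j$ for all $j$.

This is a convex program of size $\mathrm{poly}(L)\,n^{O(D)}$. To see that it is feasible, let $\tilde{\mathbb E}$ be evaluation at an optimal clustering $\mathcal C^*$. Its metric is half a sum of cut metrics, and hence is of negative type. Assign to layer $\ell$ the largest index $j$ with $w_\ell^+(\partial\mathcal C^*)\le2^{-j}$. Set $\tilde{\mathbb E}_{\ell j}=\tilde{\mathbb E}$ for this index and $\tilde{\mathbb E}_{\ell j}=0$ for the others. A layer assigned an index $j$ other than the last pays more than $2^{-j-1}$, and $k_j=L$ for the last index. So at most $k_j$ layers receive index $j$, and (R4) holds.

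A *context* $\psi$ is a nonnegative combination of conjunctions. It has a *mass* $m_\psi=\tilde{\mathbb E}[\psi]$ and a pseudometric $d_\psi(e)=\tilde{\mathbb E}[\psi X_e]\le m_\psi$. Conditions (R2) and (R3) extend to contexts by linearity. We will use two consequences:
$$\sum_ew(e)d_\psi(e)\le2Lm_\psi,\tag{3}$$
$$d_\psi(u,z)-d_\psi(v,z)=d_{\psi X_{uv}}(u,z)-d_{\psi X_{uv}}(v,z).\tag{4}$$
Inequality (3) is the sum of (R3) over $\ell$ and $j$. Equality (4) holds because $u$ and $v$ are at distance zero in the pseudometric $d_{\psi(1-X_{uv})}$. It says that a difference of two distance functions is already determined by a context of mass $d_\psi(u,v)$. This keeps the masses bounded throughout our recursion.

### 5.2 The Proposed Algorithm

The algorithm builds a random tree. Each node is a triple $t=(\psi,H,f)$ consisting of a context, an edge set, and a function on $V$. The root is $(1,E,0)$. Every other node is a *task*, whose function has the form
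$$f=c+\tfrac12\big(d_\psi(u,\cdot)-d_\psi(v,\cdot)\big)\qquad(c\in\mathbb R,\ u,v\in V).\tag{5}$$
An edge set $R$ *solves* the task if it meets every path in $H$ from $\{f\le0\}$ to $\{f\ge1\}$. Since $f$ is $1$-Lipschitz for $d_\psi\le m_\psi$, there is no such path when $m_\psi<1$ or $H=\emptyset$. We discard these tasks. All nodes will satisfy $m_\psi\le20h^4$.

The *volume vector* of a node is $\mathbf M(t)=\sum_{e\in H}\mathbf w(e)d_\psi(e)$, and its *volume* is $M(t)=\|\mathbf M(t)\|_1$. Coordinate $\ell$ of $\mathbf M(t)$ equals $\sum_jy_{\ell j}(t)$, where
$$y_{\ell j}(t)=\sum_{e\in H}w_\ell^+(e)\,\tilde{\mathbb E}_{\ell j}[\psi X_e].$$

An *atom* is an efficiently samplable random edge set $R$ with $\mathbb E[w(R)]\le L^{-2}$. To *draw* an atom means to sample it repeatedly until $w(R)\le2L^{-2}$.

**Choosing sites.** Fix a node and write $d=d_\psi$. An edge $e\in H$ is *long* if $d(e)\ge r$, and *short* otherwise. For $S\subseteq V$, let $\nu(S)=\sum_{z\in S}\sum_{e\in H:\,z\in e}w(e)d(e)$. The next lemma selects a small set $T$ of *sites* and deals with everything far from them.

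**Lemma 2.** *For a node with $m_\psi\le20h^4$, we can compute from $d$, in expected polynomial time, a set $T\subseteq V$ with $|T|\le2^{3h}$ and a family of atoms $R_Q\subseteq H$ with the following properties.*

*(a) Every $e\in H$ satisfies $\sum_Q\Pr[e\in R_Q]\le O(h^6\sqrt{\log n})\,d(e)$.*

*(b) Delete from $(V,H)$ the long edges and any outcome of each atom. Then every component $S$ either lies in $V_0:=\{z:d(z,T)<4r\}$, or satisfies both $\nu(S)\le2^{-h}\nu(V)$ and $\max_Sf-\min_Sf<1$.*

**The splitting step.** Apply Lemma 2. If $T=\emptyset$, the node has no children. Otherwise sample independent exponential variables $\xi_u^+,\xi_u^-$ of mean $h^{-2}$ for $u\in T$, and an independent uniform $\theta\in[3/h,1-5/h]$. With $\bar f=(1-1/h)f$, define
$$\phi_u^\pm(z)=d(u,z)\pm\bar f(u)-\xi_u^\pm,\qquad P^\pm=\min_{u\in T}\phi_u^\pm,\qquad g=\tfrac12(P^+-P^-).$$
The function $g$ approximates $f$ on $V_0$, and it is piecewise of the form (5).

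The *slack* of a site $u$ is $\delta_u^\pm=\phi_u^\pm-P^\pm\ge0$. Let $N^\pm(e)$ be the set of sites $u$ with $\delta_u^\pm\le4r$ at both endpoints of $e$. A short edge is *active* if both endpoints lie in $V_0$ and have $g\in[\theta-r,\theta+\Delta+r]$. Every ordered pair $(u,v)$ of distinct sites gives three children:

| Child | Context | Edges | Function |
|---|---|---|---|
| band | $\psi X_{uv}/(\Delta-r)$ | active $e$ with $u\in N^+(e)$ and $v\in N^-(e)$ | $\big(\frac12(\phi_u^+-\phi_v^-)-\theta\big)/(\Delta-r)$ |
| wall, one per sign | $\psi X_{uv}/r$ | active $e$ with $u,v\in N^\pm(e)$ | $(\phi_u^\pm-\phi_v^\pm)/(2r)$ |

By (4), these functions have the form (5). The band children cut $g$ near the level $\theta$, and the wall children separate the pieces of $g$ from each other. At the root, we drop the condition on $g$ from the definition of an active edge and create only the wall children of sign $+$.

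Let $\Theta(e)$ be the sum of the coefficients $1/(\Delta-r)$ or $1/r$ over the children containing $e$. We resample $(\xi,\theta)$ until the following conditions hold.

- **(S1)** Every $\xi_u^\pm$ is at most $4/h$.
- **(S2)** $\sum_{e\in H}\Theta(e)\,w_\ell^+(e)\tilde{\mathbb E}_{\ell j}[\psi X_e]\le4h^6y_{\ell j}(t)$ for all $\ell,j$.
- **(S3)** The active edges have $\omega$-measure at most $\omega(H)/h$. Here $\omega$ is the measure defined by the latest mixing step above $t$. This condition is omitted at the root.

**The mixing step.** Splitting alone need not reduce the volume of a task, since one child may inherit all of it. We prevent this by removing correlations first. Put $s=\lceil h^{12}\ln(2n)\rceil$, let $J$ be the least integer with $h^J\ge40h^{10}s$, and put $\zeta=h^{-4J}/8$.

The step applies to a task of mass $m\in[1,10h^4]$ and volume $M>L^{-2}$. Let $\mu=M/m$. For a context $\sigma$ of positive mass, write $\langle\cdot\rangle_\sigma=\tilde{\mathbb E}[\sigma\,\cdot\,]/m_\sigma$. Call $\sigma$ *settled* if every product $\chi$ of at most $J$ variables satisfies
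$$\sum_{e\in H}w(e)\,\big|\langle\chi X_e\rangle_\sigma-\langle\chi\rangle_\sigma\langle X_e\rangle_\sigma\big|\le\zeta\mu.\tag{6}$$

We maintain a family of contexts with sum $\psi$, initially $\{\psi\}$, and give each member $\sigma$ the probability $\pi_\sigma=m_\sigma/m$. While the unsettled members have total probability greater than $\zeta$, we perform a *round*: each unsettled $\sigma$ is replaced by $\sigma\chi$ and $\sigma(1-\chi)$, for some $\chi$ violating (6). Both are contexts, because $1-\chi$ is a sum of conjunctions of at most $J$ literals. Both have positive mass, because otherwise the left side of (6) vanishes.

Next, sample $\sigma_1,\dots,\sigma_s$ independently from $\pi$. Let $I$ be the set of indices $i$ such that $\sigma_i$ is settled and $\sum_{e\in H}w(e)\langle X_e\rangle_{\sigma_i}\le h^6\mu$. Define
$$\hat\psi=\frac ms\sum_{i\in I}\frac{\sigma_i}{m_{\sigma_i}},\qquad\omega(e)=w(e)\sum_{i\in I}\langle X_e\rangle_{\sigma_i}.$$
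Let $\hat f$ be given by (5) with $\hat\psi$ in place of $\psi$. Resample until $|\hat f-f|\le1/h$ on all of $V$. The only child is
$$\left(\frac{\hat\psi}{1-2/h},\ H,\ \frac{\hat f-1/h}{1-2/h}\right).$$

> **Algorithm 2.**
>
> 1. Solve (R1)–(R4) and apply the splitting step to the root. Each child starts a *phase*.
> 2. If a task starts a phase with volume at most $L^{-2}$, make it a leaf. Its atom consists of the edges of $H$ leaving $\{f>\vartheta\}$, for a uniform $\vartheta\in(0,1)$.
> 3. Otherwise apply one mixing step, followed by $J$ generations of splitting steps. Each task of the last generation starts a new phase. Different nodes use independent randomness.
> 4. When the tree is complete, draw all its atoms independently. Let $R$ be their union together with the long edges of all nodes that were split.
> 5. In each component of $(V,E\setminus R)$ of $d_1$-diameter greater than $1/2$, take the random partition of Călinescu et al. (2005) with diameter bound $1/2$. The pairs that it separates form an atom. Draw these atoms independently.
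> 6. Return the resulting parts together with the other components.

### 5.3 Analysis of Algorithm 2

Both steps pass their task on to the children while nearly preserving the expected volume.

**Lemma 3.** *The splitting step at a node $t$ needs $O(1)$ trials in expectation and has the following properties.*

*(a) Suppose that $R$ contains the long edges of $t$ and an outcome of each of its atoms, and solves its children. If $t$ is a task, then $R$ solves $t$. If $t$ is the root, then every component $S$ of $(V,E\setminus R)$ has $d_1$-diameter at most $1/2$ or satisfies $\nu(S)\le2^{-h}\nu(V)$.*

*(b) Every child has mass at most $10h^4$.*

*(c) The sum of $y_{\ell j}$ over the children is at most $4h^6y_{\ell j}(t)$. If $t$ is a task, its expectation is at most $(1+O(1/h))\,y_{\ell j}(t)$.*

**Lemma 4.** *The mixing step at a task $t$ needs $O(\zeta^{-4}\log(nL))$ rounds and, in expectation, $O(1)$ trials. It has the following properties.*

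*(a) Every set that solves the child $t'$ also solves $t$.*

*(b) The child has mass at most $20h^4$, and $\mathbb E[y_{\ell j}(t')]\le(1+O(1/h))\,y_{\ell j}(t)$.*

*(c) Every task obtained from $t'$ by $J$ splitting steps has volume at most $M(t)/2$.*

By Lemma 4(c), the depth of the tree is polynomial in $\log L$ and $\log\log n$. The losses of $1+O(1/h)$ therefore multiply to a constant. By (R3), no node has much volume in any one layer, and this gives concentration.

**Lemma 5.** *The tree has depth at most $h$, a degree bound $D=(\log(2nL))^{O(1)}$ suffices, and $\mathbb E\,\big\|\sum_t\mathbf M(t)\big\|_p=O(h^{14})$.*

Each node deletes edges of expected weight at most $O(h^6\sqrt{\log n})$ times its volume vector. This leads to our second theorem.

**Theorem 2.** *For every $p\in[1,\infty]$, Algorithm 2 runs in expected time $n^{(\log(2nL))^{O(1)}}$, and its output satisfies*
$$\mathbb E\,\|\mathbf{Disagree}(\mathcal C)\|_p\le O\big(\log n+\Lambda^{40}\sqrt{\log n}\big)\,\mathrm{OPT}\le O\big(\log n+\log^{80}L\big)\,\mathrm{OPT}.$$
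*All implied constants are absolute.*

## 6 CONCLUSIONS

We have replaced the product $L\log n$ by a sum and determined the integrality gap of the metric relaxation for $L<n$. We have also shown that, in quasi-polynomial time, the layers cost only an additive polylogarithmic term.

Neither term of Theorem 2 can simply be dropped. The case $L=1$ contains Minimum Multicut. For the dependence on $L$, the reduction of Kasperski and Zieliński (2009) turns a 3-SAT formula of size $N$ into an instance with $n=N^{O(t)}$, $L=N^{O(2^t)}$, and gap $2^t$. Taking $2^t\approx\log^2N$ rules out a ratio of $O(\log n)$ for $p=\infty$ and all $L$, even in quasi-polynomial time, unless NP has randomized quasi-polynomial-time algorithms.

We do not know whether the ratio of Theorem 2 is attainable in polynomial time, or what the correct exponent of $\log L$ is. Algorithm 2 is of theoretical interest only. Algorithm 1 is simple to implement, but we have not evaluated it experimentally.

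## A OMITTED CONTENTS IN SECTION 4

### A.1 Proof of Lemma 1

The case $\mathbf F=\mathbf 0$ is immediate. The statement is invariant under scaling, so let $\|\mathbf F\|_1=1$.

If $F_\ell=0$, every '$+$' pair of layer $\ell$ has length zero and is never separated, so $b_\ell$ stays zero. Thus $\boldsymbol\gamma$ is well defined, and $\langle\boldsymbol\gamma,\mathbf F\rangle=1$ whenever $\mathbf b\ne\mathbf 0$.

**A good radius exists.** An edge $e$ contributes to $\mathbf{cut}(x)$ for $x$ in an interval of length at most $d(e)$. Hence $\mathbf{vol}(r)\le2\mathbf F$, and $A$ and $G$ take values in $[1/n,4]$. Both are continuous, piecewise linear, and nondecreasing. Outside a finite set, $A'=\|\mathbf{cut}\|_1$ and $G'\ge\langle\boldsymbol\gamma,\mathbf{cut}\rangle$.

The radii violating the first condition of (2) therefore have measure at most
$$\int_0^{1/4}\frac{A'(r)\,dr}{A(r)\lambda(A(r))}\le\int_{1/n}^4\frac{dx}{x\lambda(x)}\le\frac1{25}\int_{1/n}^4\Big(\frac1{x\ln(4n)}+ax^{a-1}\Big)dx\le\frac{1+4^a}{25}\le\frac3{25}.$$
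The same calculation with $G$ applies to the second condition. As $6/25<1/4$, a good radius exists.

The distances from the pivot divide $(0,1/4]$ into intervals, closed on the right, on which the ball is constant. The right sides of (2) are nondecreasing in $r$, so it suffices to test the right endpoints. A sweep does this in $O(Ln^2)$ time. There are at most $n$ iterations, and every ball has diameter at most $1/2$.

**Total volume.** Let the subscript $t$ denote the values at the radius chosen in iteration $t$. An edge that contributes to the integral in $\mathbf{vol}_t$ loses an endpoint in that iteration and never contributes again. Hence
$$\sum_t\mathbf{vol}_t\le2\mathbf F,\qquad\sum_tA_t\le2.\tag{7}$$

**The vector $\mathbf b$.** If $\mathbf b\ne\mathbf 0$ at the start of iteration $t$, then (2) and $G_t\ge A_t$ give
$$\langle\boldsymbol\gamma,\mathbf y_t\rangle=\langle\boldsymbol\gamma,\mathbf{cut}_t\rangle-\lambda(A_t)G_t\le\big(\lambda(G_t)-\lambda(A_t)\big)G_t\le0.$$
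So $\sum_\ell b_\ell^{q-1}y_{t,\ell}\le0$ in every iteration. The first condition of (2) gives
$$\|\mathbf y_t\|_q\le\|\mathbf y_t\|_1\le3\lambda(A_t)A_t\le\frac{75}{a}A_t^{1/q}.$$

Write $x_+=\max\{x,0\}$. For $x\ge0$ and real $y$ we have
$$(x+y)_+^q\le x^q+qx^{q-1}y+|y|^q.$$
This follows by integrating $|\tau_+^{q-1}-x^{q-1}|\le|\tau-x|^{q-1}$ over $\tau$ between $x$ and $x+y$. Consequently, iteration $t$ increases $\|\mathbf b\|_q^q$ by at most $(75/a)^qA_t$. By (7), the final vector satisfies $\|\mathbf b\|_q\le150/a$.

The final vector also satisfies $\mathbf b\ge\sum_t\mathbf y_t$. Using (7) and $\lambda\le25\ln(4n)$, we obtain
$$\mathbf w(\partial\mathcal C)=\sum_t\mathbf{cut}_t\le\mathbf b+25\ln(4n)\sum_t(\mathbf{vol}_t+A_t\mathbf F)\le\mathbf b+100\ln(4n)\,\mathbf F.\qquad\square$$

### A.2 Proof of Theorem 1

For (ii), divide the '$+$' weights of each layer with $F_\ell>0$ by $F_\ell$, and apply Lemma 1 with $q=2$. Scaling back gives $w_\ell^+(\partial\mathcal C)\le(100\ln(4n)+300L)F_\ell$. This also holds when $F_\ell=0$, since pairs of length zero are never separated. Now use $\mathbf F\le\mathbf{cost}(d)$ and (1).

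For (i) with $p>1$, apply Lemma 1 with $q=\min\{p,2\}$. Then
$$\|\mathbf b\|_p\le\|\mathbf b\|_q\le\frac{150q}{q-1}L^{1-1/p}\|\mathbf F\|_p,$$
and (1) completes the proof. For $p=1$, apply (ii) to the single layer obtained by summing all layers. $\square$

### A.3 Proof of Corollary 1

The upper bound is Theorem 1(i). The lower bound $\Omega(\log n)$ holds for one layer (Charikar et al., 2005; Demaine et al., 2006), and adding empty layers preserves it.

For the other term, we use the cut analogue of the standard gap example for robust shortest paths. Choose distinct elements $v_0,\dots,v_L$. Layer $\ell$ has '$+$' weight $1$ on $\{v_{\ell-1},v_\ell\}$, layer $1$ also has '$-$' weight $1$ on $\{v_0,v_L\}$, and all other weights are zero. Every clustering violates one of these labels, so $\mathrm{OPT}\ge1$. Set $d(v_i,v_j)=|i-j|/L$ and place all other elements at $v_0$. Every layer then costs $1/L$, so $\|\mathbf{cost}(d)\|_p=L^{1/p-1}$. $\square$

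## B OMITTED CONTENTS IN SECTION 5

We use two published results. Both extend to pseudometrics by identifying points at distance zero.

**Fact 1** (Arora et al., 2008, Theorem 3.1, whose proof gives the sampling procedure). *There are absolute constants $C_1,c_1>0$ with the following property. For every metric $d$ of negative type on at most $n$ points and every $r>0$, one can sample in polynomial time a set $Z$ such that, whenever $d(z,z')\ge r$,*
$$\Pr\big[z'\in Z\text{ and }d(z,Z)\ge r/(C_1\sqrt{\log n})\big]\ge c_1.$$

**Fact 2** (Călinescu et al., 2005). *For every metric $d$ on at most $n$ points, one can sample in polynomial time a partition into sets of diameter at most $1/2$ that separates each pair $e$ with probability $O(\log n)\,d(e)$.*

### B.1 Proof of Lemma 2

Call an element *heavy* if the closed ball of radius $r$ around it has $\nu$-measure greater than $2^{-3h}\nu(V)$, and *light* otherwise. Let $T$ be a maximal set of heavy elements at pairwise distance greater than $2r$. Their balls are disjoint, so $|T|\le2^{3h}$. Every element at distance greater than $2r$ from $T$ is light. We use the convention $d(z,\emptyset)=\infty$.

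**An embedding.** Choose $k=O(h)$ with $(1-c_1)^k\le2^{-3h}$. Sample $Z_1,\dots,Z_k$ independently by Fact 1, and put
$$\Psi_i(z)=\min\{1,\ C_1\sqrt{\log n}\;d(z,Z_i)/r\}.$$
Call an ordered pair $(z,z')$ of light elements, possibly equal, *unseparated* if $|\Psi_i(z)-\Psi_i(z')|<1$ for all $i$.

The pairs of light elements at distance at most $r$ have $\nu\otimes\nu$-measure at most $2^{-3h}\nu(V)^2$. Every other pair is unseparated with probability at most $2^{-3h}$. By Markov's inequality, with probability at least $1/2$ the unseparated pairs have measure at most $2^{-2h}\nu(V)^2$. We repeat the sampling until this holds.

Append the two coordinates $f/r$ and $\min\{d(\cdot,T),4r\}/r$. The resulting map $\Psi\colon V\to\mathbb R^{k+2}$ is $\Gamma$-Lipschitz into the maximum norm, where $\Gamma=O(h^4\sqrt{\log n})$. Light elements mapped into one open axis-parallel unit cube $Q$ are pairwise unseparated. Hence
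$$\nu\big(\{z\text{ light}:\Psi(z)\in Q\}\big)\le2^{-h}\nu(V).\tag{8}$$

**The atoms.** Consider the open cells of the $k+3$ unit grids shifted by $\frac i{k+3}(1,\dots,1)$, for $0\le i\le k+2$. For a cell $Q$, let $g_Q(z)$ be the distance from $\Psi(z)$ to the complement of $Q$ in the maximum norm. Put $\rho=1/(2k+6)$. Each of the $k+2$ coordinates of a point is at distance less than $\rho$ from the hyperplanes of at most one grid. So every $z$ has a cell $Q$ with $g_Q(z)\ge\rho$.

For each cell meeting $\Psi(V)$, take a uniform $\vartheta\in(0,\rho)$ and put $S_Q=\{g_Q>\vartheta\}$. Let $R_Q$ consist of the edges of $H$ that leave $S_Q$ and have two light endpoints.

We have $\Pr[e\in R_Q]\le\Gamma d(e)/\rho$, and this probability is zero unless an endpoint of $e$ is mapped into $Q$. There are at most $2(k+3)$ such cells, which proves (a). By (3), $\nu(V)\le80Lh^4$. Thus (8) gives $\mathbb E[w(R_Q)]\le(\Gamma/\rho)2^{-h}\nu(V)\le L^{-2}$, so $R_Q$ is an atom.

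For (b), suppose that a component contains some $z\notin V_0$, and choose $Q$ with $g_Q(z)\ge\rho$. Then $z\in S_Q$. The last coordinate of $\Psi$ shows that all of $S_Q$ is at distance greater than $3r$ from $T$. A short edge leaving $S_Q$ therefore has two light endpoints and belongs to $R_Q$. So the component lies in $S_Q$ and consists of light elements. Its measure is bounded by (8), and $f$ varies on it by less than $r$. $\square$

### B.2 Proof of Lemma 3

Assume (S1), and let $z\in V_0$. Since $\bar f$ is $(1-1/h)$-Lipschitz and some site is within $4r$ of $z$, every site $u$ satisfies
$$\phi_u^\pm(z)\mp\bar f(z)\ge\frac{d(u,z)-4}{h},\qquad\text{while}\qquad P^\pm(z)\mp\bar f(z)\le8r.\tag{9}$$
In particular, $|g-\bar f|\le2/h+4r\le3/h$ on $V_0$. Note also that $g$ is $1$-Lipschitz and that every slack is $2$-Lipschitz.

**Proof of (a).** We first prove a claim for each sign whose wall children were created, omitting the sign from the notation.

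*Claim. If a path $z_0,z_1,\dots$ of active edges avoids $R$ and $\delta_u(z_0)=0$, then $\delta_u<2r$ along the whole path.*

Suppose otherwise, and let $z_b$ be the first element with $\delta_u\ge2r$. Then $\delta_u<4r$ on $z_0,\dots,z_b$. Choose $v$ with $\delta_v(z_b)=0$, so that $v\ne u$. The function $\phi_u-\phi_v$ is at most $0$ at $z_0$ and at least $2r$ at $z_b$. Let $z_a$ be the last element before $z_b$ at which it is at most $0$.

For $a<i<b$ we have $\delta_v(z_i)<\delta_u(z_i)<2r$. Together with $\delta_v(z_b)=0$, this gives $\delta_v(z_{a+1})<2r$ and hence $\delta_v(z_a)<4r$. So the subpath $z_a,\dots,z_b$ lies in the wall child of $(u,v)$, and that child's function rises along it from at most $0$ to at least $1$. This contradicts the assumption that $R$ solves the child, and proves the claim.

Now let $t$ be a task, and suppose that a path in $H\setminus R$ joins $\{f\le0\}$ to $\{f\ge1\}$. Its edges are short, and by Lemma 2(b) it lies in $V_0$. Thus it starts with $g\le3/h\le\theta$ and ends with $g\ge1-4/h\ge\theta+\Delta$. Take a subpath from some $z$ to some $z'$ with $g(z)\le\theta$, with $g(z')\ge\theta+\Delta$, and with all interior values in $(\theta,\theta+\Delta)$. All its edges are active.

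Choose $u,v$ with $\delta_u^+(z)=\delta_v^-(z)=0$. By the claim, both slacks stay below $2r$ on the subpath. Hence the function
$$\tfrac12(\phi_u^+-\phi_v^-)=g+\tfrac12(\delta_u^+-\delta_v^-)$$
is at most $\theta$ at $z$ and at least $\theta+\Delta-r$ at $z'$. It is not constant, so $u\ne v$. The subpath then shows that $R$ does not solve the band child of $(u,v)$, a contradiction.

At the root, Lemma 2(b) lets us restrict attention to a component inside $V_0$. All its edges are active. Choose a site $u$ with $\delta_u^+=0$ at one of its elements. By the claim and (9), every element $z$ of the component satisfies
$$d(u,z)=P^+(z)+\delta_u^+(z)+\xi_u^+\le10r+4/h\le1/4.$$
So its diameter is at most $1/2$.

**Proof of (b).** Let $z$ be an endpoint of an edge of a child of $(u,v)$. By (9), a site with slack at most $4r$ at $z$ is within distance $4+12rh\le5$ of $z$. So $d(u,v)\le10$, and the mass of the child is at most $d(u,v)/r\le10h^4$.

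**Proof of (c) and of the bound on trials.** Consider one trial, without conditioning on (S1)–(S3). Put $\kappa=4rh^2=4/h^2$. For every edge $e$ and integer $i\ge1$,
$$\Pr\big[|N^\pm(e)|>i\big]\le\kappa^i.\tag{10}$$
This is the argument of Miller et al. (2013). We may assume $i<|T|$. Fix an endpoint $z$ of $e$. Condition on which $i$ sites have the smallest values $\phi_u^\pm(z)$, and on the shifts of all other sites. The gaps between these $i$ values and the $(i+1)$-st smallest value are then independent. By memorylessness, each gap stochastically dominates an exponential variable of mean $h^{-2}$. The event in (10) forces all $i$ gaps to be at most $4r$, which proves (10).

It follows that $\mathbb E|N^\pm(e)|\le1/(1-\kappa)$ and $\mathbb E\big[|N^\pm(e)|(|N^\pm(e)|-1)\big]\le2\kappa/(1-\kappa)^2$. The two signs are independent. At a task, given the shifts, an edge is active with probability at most $(\Delta+2r)/(1-8/h)$. Therefore
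$$\mathbb E[\Theta(e)]\le\frac{\Delta+2r}{(1-8/h)(1-\kappa)^2}\left(\frac1{\Delta-r}+\frac{4\kappa}r\right)=1+O(1/h).\tag{11}$$

We next bound the probability that a trial fails.

- (S1) fails with probability at most $2\cdot2^{3h}e^{-4h}\le1/h$.
- For (S2), let $N_e=\max\{|N^+(e)|,|N^-(e)|\}$, so that $\Theta(e)\le3h^4N_e^2$. The edges with $N_e\le h$ contribute at most $3h^6y_{\ell j}(t)$ to the left side of (S2). By (10),
$$\mathbb E\big[\Theta(e)\mathbf 1[N_e>h]\big]\le6h^4\sum_{i\ge h}(i+1)^2\kappa^i\le2^{-2h}.$$
So the other edges contribute more than $y_{\ell j}(t)$ with probability at most $2^{-2h}$. There are at most $2^h$ pairs $(\ell,j)$, and (S2) fails with probability at most $2^{-h}$. This argument also applies at the root.
- At a task, each edge is active with probability at most $2h^{-3}$. So (S3) fails with probability at most $2h^{-2}$.

A trial thus succeeds with probability $1-O(1/h)$, and the bound $1+O(1/h)$ in (11) survives conditioning on success. Finally, (R1) gives $\tilde{\mathbb E}_{\ell j}[\psi X_{uv}X_e]\le\tilde{\mathbb E}_{\ell j}[\psi X_e]$. The sum of $y_{\ell j}$ over the children is therefore at most the left side of (S2), and both assertions of (c) follow. $\square$

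### B.3 Proof of Lemma 4

**Number of rounds.** Write $x_\sigma(e)=\langle X_e\rangle_\sigma\in[0,1]$, and consider the nonnegative potential
$$\Phi=\sum_\sigma\pi_\sigma\sum_{e\in H}w(e)\,x_\sigma(e)\ln\frac1{x_\sigma(e)},$$
in which terms with $x_\sigma(e)=0$ are zero. At all times $\sum_\sigma\pi_\sigma\sum_{e\in H}w(e)x_\sigma(e)=\mu$.

Applying (3) to the context $\psi X_e$ shows that $w(e)\le2L$ whenever $x_\psi(e)>0$. By Jensen's inequality, the initial potential is at most $\mu\ln(Ln^2/\mu)$. This is $O(\mu\log(nL))$, since $\mu\ge L^{-2}/(10h^4)$.

Suppose that $\sigma$ is split by $\chi$. Fix $e$ with $x=x_\sigma(e)>0$, and put $c_\sigma(e)=\langle\chi X_e\rangle_\sigma-\langle\chi\rangle_\sigma x$. Averaged over the two parts, the term $x\ln(1/x)$ decreases by exactly $x$ times the Kullback–Leibler divergence of $\mathrm{Bernoulli}(\langle\chi X_e\rangle_\sigma/x)$ from $\mathrm{Bernoulli}(\langle\chi\rangle_\sigma)$. By Pinsker's inequality, the decrease is at least $2c_\sigma(e)^2/x$. Edges with $x_\sigma(e)=0$ contribute neither to $\Phi$ nor to (6).

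By the Cauchy–Schwarz inequality, a round thus decreases $\Phi$ by at least
$$\frac2\mu\Big(\sum_{\sigma\text{ unsettled}}\pi_\sigma\sum_{e\in H}w(e)|c_\sigma(e)|\Big)^2\ge2\zeta^4\mu.$$
So there are $O(\zeta^{-4}\log(nL))$ rounds.

**Number of trials.** By Markov's inequality, an index is excluded from $I$ with probability at most $\zeta+h^{-6}\le2h^{-6}$. For each $z$, the value $\hat f(z)-c$ is an average of $s$ independent variables in $[-m/2,m/2]$. Without exclusions, its mean would be $f(z)-c$. The exclusions change the mean by at most $mh^{-6}\le1/(2h)$. By Hoeffding's inequality and a union bound over $V$, a trial fails with probability at most
$$2n\exp\big(-s/(200h^{10})\big)\le1/h.$$

**Proof of (a) and (b).** Since $|\hat f-f|\le1/h$, the child's function is at most $0$ on $\{f\le0\}$ and at least $1$ on $\{f\ge1\}$. This proves (a).

The child's mass is at most $m/(1-2/h)\le20h^4$. In one trial, the expectation of $\hat\psi$ is the sum of a subfamily of a family with sum $\psi$. So the expectation of $\tilde{\mathbb E}_{\ell j}[\hat\psi X_e]$ is at most $\tilde{\mathbb E}_{\ell j}[\psi X_e]$. Rescaling and conditioning on success lose a factor of $1+O(1/h)$, which proves (b).

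**Proof of (c).** The child's context is $\psi'=\alpha\sum_{i\in I}\sigma_i/m_{\sigma_i}$ with $\alpha\le2m/s$. Let $t''$ be obtained from the child by $J$ splitting steps. Its context is $\beta\chi\psi'$, where $\beta\le h^{4J}$ and $\chi$ is a product of at most $J$ variables. By Lemma 3(b), its mass satisfies
$$\alpha\beta\sum_{i\in I}\langle\chi\rangle_{\sigma_i}\le10h^4.$$
By (S3) and the definition of $I$, its edge set $H''\subseteq H$ satisfies $\omega(H'')\le h^{-J}\omega(H)\le h^{6-J}s\mu$. Every $\sigma_i$ with $i\in I$ is settled and satisfies $w(e)\langle X_e\rangle_{\sigma_i}\le\omega(e)$. Hence
$$\begin{aligned}M(t'')&=\alpha\beta\sum_{i\in I}\sum_{e\in H''}w(e)\langle\chi X_e\rangle_{\sigma_i}\\&\le\alpha\beta\sum_{i\in I}\big(\langle\chi\rangle_{\sigma_i}\,\omega(H'')+\zeta\mu\big)\\&\le10h^{10-J}s\mu+2h^{4J}\zeta M\ \le\ \frac\mu4+\frac M4.\end{aligned}$$
Finally, $\mu\le M$ because $m\ge1$. $\square$

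### B.4 Proof of Lemma 5

**Depth and degree.** Every task that starts a phase comes from a splitting step, so its mass is at most $10h^4$. By (3), its volume is at most $20Lh^4$. By Lemma 4(c), a path from the root passes through at most $\log_2(20L^3h^4)+1$ phases. Since $J=O(\Lambda)$, the depth is $O(\Lambda(\Lambda+\log h))$, with a constant independent of $C_0$. This is at most $h$ when $C_0$ is large.

A splitting step adds one literal to each conjunction, and a mixing step adds $O(J\zeta^{-4}\log(nL))$ literals. By the minimality of $J$, we have $1/\zeta\le8(40h^{11}s)^4$. So some $D=(\log(2nL))^{O(1)}$ exceeds the length of every conjunction in every context by at least $J+1$. This makes all the expressions above well defined.

**Concentration.** Fix $j$ and put $K=80h^{10}2^{-j}$. Let $Y_\ell^{(i)}$ be the sum of $y_{\ell j}$ over the nodes at depth $i$. By (R3), every node has $y_{\ell j}\le20h^42^{-j}$. By Lemmas 3 and 4, the children of any one node therefore contribute at most $K$ in total. In particular, $Y_\ell^{(0)},Y_\ell^{(1)}\le K$.

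For $i\ge1$, condition on the construction down to depth $i$. Then $Y_\ell^{(i+1)}$ is a sum of independent variables in $[0,K]$, with mean at most $(1+O(1/h))Y_\ell^{(i)}$. We have $e^{\tau x}\le1+(e^\tau-1)x$ for $x\in[0,1]$. Hence there is an absolute constant $C_2$ such that, for $0\le\tau\le1/h$,
$$\mathbb E\exp\big(\tau Y_\ell^{(i+1)}/K\big)\le\mathbb E\exp\big((1+C_2/h)\,\tau Y_\ell^{(i)}/K\big).$$
Start with $\tau_0=e^{-C_2}/h$ and apply this inequality at most $h$ times. The parameter stays at most $1/h$, so $\mathbb E\exp(\tau_0Y_\ell^{(i)}/K)\le e$ at every depth $i$.

Let $\mathbf Y^{(i)}=(Y_\ell^{(i)})_{\ell\in[L]}$. Summing over $\ell$ and using Jensen's inequality gives
$$\mathbb E\|\mathbf Y^{(i)}\|_\infty\le\frac K{\tau_0}\ln(eL)=O(h^{12})\,2^{-j}.$$
By (R4), Lemma 3(c), and Lemma 4(b), we also have $\mathbb E\|\mathbf Y^{(i)}\|_1\le O(h^6)\,2^{-j}k_j$. Hölder's inequality now yields
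$$\mathbb E\|\mathbf Y^{(i)}\|_p\le\big(\mathbb E\|\mathbf Y^{(i)}\|_\infty\big)^{1-1/p}\big(\mathbb E\|\mathbf Y^{(i)}\|_1\big)^{1/p}\le O(h^{12})\,2^{-j}k_j^{1/p}=O(h^{12}).$$
The vector $\sum_t\mathbf M(t)$ is the sum of these vectors over $O(h)$ depths $i$ and $O(h)$ indices $j$. $\square$

### B.5 Proof of Theorem 2

**Drawing atoms.** Consider any family of atoms $R_i$, and let $\mathbf a=\sum_i\mathbb E[\mathbf w(R_i)]$ be their total mean before conditioning. Draw them independently and put $\mathbf W=\sum_i\mathbf w(R_i)$. We claim that
$$\mathbb E\|\mathbf W\|_p\le3\|\mathbf a\|_p+1.\tag{12}$$
Drawing an atom conditions it on an event of probability at least $1/2$, so $\mathbb E\mathbf W\le2\mathbf a$. By independence,
$$\mathbb E\|\mathbf W-\mathbb E\mathbf W\|_2^2\le\sum_i\mathbb E[w(R_i)^2]\le2L^{-2}\|\mathbb E\mathbf W\|_1\le4\|\mathbf a\|_p/L.$$
Since $\|\cdot\|_p\le\sqrt L\,\|\cdot\|_2$, we obtain $\mathbb E\|\mathbf W-\mathbb E\mathbf W\|_p\le2\sqrt{\|\mathbf a\|_p}\le\|\mathbf a\|_p+1$. This proves (12).

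**Cost of Step 4.** Condition on the tree. The long edges of a node $t$ have weight vector at most $h^4\mathbf M(t)$. By Lemma 2(a), its atoms have total mean at most $O(h^6\sqrt{\log n})\mathbf M(t)$. The random set of a leaf contains each $e\in H$ with probability at most $d_\psi(e)$. So it is indeed an atom, its mean is at most $\mathbf M(t)$, and each of its outcomes solves the leaf. By (12) and Lemma 5,
$$\mathbb E\|\mathbf w(R)\|_p=O\big(h^{20}\sqrt{\log n}\big).$$

**Cost of Step 5.** By induction from the leaves, using Lemmas 3(a) and 4(a), the set $R$ solves every task. At the root, (3) gives $\nu(V)\le4L$. So by Lemma 3(a), every component $S$ treated in Step 5 has $\nu(S)\le4L\,2^{-h}$.

By Fact 2, the pairs separated inside $S$ have expected $w$-weight $O(\log n)\,\nu(S)\le L^{-2}$, so they form an atom. The components are disjoint, so the total mean of these atoms is at most $O(\log n)\,\mathbf{cost}(d_1)$. By (12) and (R4), they contribute $O(\log n)$ to the expected norm.

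**Conclusion.** Every output cluster has $d_1$-diameter at most $1/2$. Every separated pair either lies in $R$ or is separated in Step 5. By (1), (R4), and $\mathrm{OPT}\ge1/2$,
$$\mathbb E\|\mathbf{Disagree}(\mathcal C)\|_p\le O\big(\log n+\Lambda^{40}\sqrt{\log n}\big)\,\mathrm{OPT}.$$
The second bound of the theorem follows from $2\Lambda^{40}\sqrt{\log n}\le\log n+\Lambda^{80}$ and $\Lambda^{80}=O(\log^{80}L+\log n)$.

The relaxation has size $\mathrm{poly}(L)\,n^{O(D)}$. Each node has at most $3n^2$ children, so the tree has $n^{O(h)}$ nodes. Each context has $n^{O(D)}$ terms, and the family in a mixing step has at most $2^D$ members. Testing (6) requires trying $n^{O(J)}$ products. Every resampling loop takes $O(1)$ trials in expectation. The expected running time is therefore $n^{(\log(2nL))^{O(1)}}$. $\square$
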